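\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{A\ignorespaces}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dd}{\bar d}

\title{Hidden tree structure appears abruptly\\ at dimension $2\log n/\log\log n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many dimensions are needed before hierarchical structure can be recovered from data. We use the tree model of Gray, Modell, Rubin-Delanchy and Whiteley, with independent increments and a tree which branches at a steady rate down to its $n$ observations. There is a sharp, all-or-nothing threshold at dimension $2\log n/\log\log n$. Above it, a polynomial-time agglomerative algorithm recovers the dendrogram exactly on all but a vanishing fraction of the observations. Below it, with Gaussian increments, no clustering does better than chance at any level of the tree, including the first split. For the complete binary tree we resolve the threshold into an infinite sequence of transitions, one for each fixed level, and find the optimal accuracy throughout each critical window. The threshold is of smaller order than the $\log n$ dimensions needed for exact recovery, or by dot product clustering.
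\end{abstract}

\section{Introduction}

Hierarchical clustering is often applied in the hope that its output reflects a process which generated the data. Gray, Modell, Rubin-Delanchy and Whiteley \cite{gray} gave this hope a statistical basis. In their model each of $p$ features evolves as a martingale along a hidden tree, and they showed that average linkage with dot products recovers the tree once $p$ is large enough for every pairwise dot product to be accurate. This leaves open how large $p$ has to be. When the dimension is too low for pairwise statistics to be reliable, is the tree lost, or can some other method find it?

We answer this question for trees with an exponentially growing number of lineages and independent increments, so that the data are the final positions of a branching random walk (section~\ref{sec:model}). The critical dimension is
\[
p^*=\frac{2\log n}{\log\log n},
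\]
whatever the branching rate. If $p\ge(1+\epsilon)p^*$, a variant of average linkage which merges by voting (section~\ref{sec:alg}) returns the correct merge height for every pair in a set of $(1-o(1))n$ observations. If $p\le(1-\epsilon)p^*$ and the increments are Gaussian, two observations put in the same cluster by any method are asymptotically no more related than two chosen at random. One might expect the coarse divisions of a hierarchy to be the easiest to detect. Here \emph{the first split and the finest clusters become recoverable at the same dimension}, to first order.

For the complete binary tree we also look inside the transition. We find the largest fraction of the clusters at any fixed level which can be recovered, and show that greedy pairing attains it (section~\ref{sec:theory}). Dot product clustering finds a vanishing fraction of the sibling pairs throughout this range of dimensions (section~\ref{sec:dot}).

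\paragraph{Related work}
Guarantees for linkage algorithms under planted hierarchies usually rest on uniform control of the pairwise similarities \cite{ghosh,gray}. No such control is available near $p^*$. The Gaussian form of our model is the Brownian model of continuous traits \cite{fels}. In phylogenetics, order $\log n$ discrete characters suffice for exact recovery when branches are short enough, under further conditions on the tree or its branch lengths \cite{mossel,dmr}. Roch \cite{roch} showed that averaging distances over known subtrees implicitly reconstructs their ancestors, an idea on which we also rely. For a Gaussian latent tree model on balanced trees, Mossel, Roch and Sly \cite{mrs} use $O(\log^2n)$ features. Partial reconstruction is studied in \cite{dmr2}. All these guarantees use at least order $\log n$ features. We are not aware of an earlier result which recovers an exponentially growing tree from fewer, or which identifies the dimension at which this becomes possible.

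Recovering one level of the tree resembles geometric matching and Gaussian database alignment \cite{dai,kunisky}, where thresholds arise from comparing the information in a matched pair with $\log n$. A tree adds two difficulties. Errors are unavoidable and must be prevented from spreading through order $\log n$ levels. Also, the impossibility of matching siblings does not by itself rule out recovery of coarse clusters. Our voting step draws on shared-neighbour and near-clique methods \cite{jarvis,bansal,balcan}. Our first lower bound adapts the soft-covering argument of \cite{hou} and uses an inequality from \cite{xu}. All-or-nothing transitions are known in other estimation problems, e.g.\ \cite{reeves}, and our critical windows have the form of the normal approximation in channel coding \cite{ppv}.

\section{Model and algorithm}

\subsection{Statistical model and growth of the tree}\label{sec:model}

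Let $\mathcal T$ be a rooted tree with $n$ leaves, each $H$ edges from the root. A vertex may have a single child. The \emph{level} of a vertex is the number of edges from it to the leaves below it, so leaves have level $0$ and the root has level $H$. We identify a vertex $v$ with its \emph{clade}, the set of leaves below it, and write $|v|$ for the size of this set. Positions in $\R^p$ and observations are given by
\[
\bX(\mathrm{root})=0,\qquad \bX(v)=\bX(\mathrm{Pa}_v)+\xi_v,\qquad \bY_i=\bX(Z_i),\quad i\in[n].
\]
Here $\mathrm{Pa}_v$ is the parent of $v$, and $Z_1,\dots,Z_n$ lists the leaves in an unobserved, uniformly random order, independent of the increments $\xi_v$. The increment on the last edge plays the role of observation noise.

Write $t(u,v)$ for the level of the most recent common ancestor of $u$ and $v$. The merge height of \cite{gray} is $m(u,v)=H-t(u,v)$. We let $H\to\infty$, with the constants in the following assumptions held fixed.

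\begin{assumption}[Steady growth]\label{a:growth}
The rate $\mu=n^{1/H}$ stays in a compact subset of $(1,\infty)$. With $K=H^a$ for a constant $a>0$, every vertex $v$ of level $k$ satisfies $\mu^k/K\le|v|\le K\mu^k$.
\end{assumption}

\begin{assumption}[Increments]\label{a:inc}
The coordinates $\xi_{vj}$ are independent, with mean zero, variance one and $\E\exp(\xi_{vj}^2/\kappa)\le2$ for a constant $\kappa$. They need not be identically distributed.
\end{assumption}

For the lower bound we also exclude long unbranched stems near the root, which would make the first split easy to see.

\begin{assumption}[No dominant clade]\label{a:top}
For constants $C_0,c_0>0$, every vertex $v$ of level $k$ satisfies $|v|\le C_0\,n\,e^{-c_0(H-k)}$.
\end{assumption}

Complete $d$-ary trees satisfy \textbf{A\ref{a:growth}} and \textbf{A\ref{a:top}}. So, with probability as close to one as desired, do Galton--Watson trees with offspring numbers in $\{2,\dots,D\}$. So does the sampling scheme of \cite{gray}, applied by drawing $n$ noisy observations independently and uniformly from the $n$ leaves of a complete binary tree. These examples are checked in appendix~\ref{app:rest}.

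\subsection{Algorithm}\label{sec:alg}

For sets of observations $A$ and $B$, not necessarily disjoint, define
\[
\dd(A,B)=\frac1{|A||B|}\sum_{i\in A,\,j\in B}\frac{\|\bY_i-\bY_j\|^2}{2p}.
\]
If $A$ and $B$ are disjoint clades, this is an unbiased estimate of the level at which they merge.

Put $L=\lceil\log^3H\rceil$ and fix levels $0=k_0<k_1<\dots<k_S=H$ with $L\le k_s-k_{s-1}\le2L$. Stage $s$ of algorithm~\ref{alg:vote} builds the clades of level $k_s$, which have size at least $w_s=\mu^{k_s}/K$. Each is assembled from many smaller clusters at once, so that a few wrong or missing ones can be outvoted.

\begin{algorithm}[h!]
\caption{Average linkage with voting}\label{alg:vote}
\textbf{Input:} $\bY_1,\dots,\bY_n$ and the parameters $H$, $K$
\begin{algorithmic}[1]
\STATE Let $\cC_0$ consist of the $n$ singletons.
\FOR{$s=1,\dots,S$}
\STATE Call $A,B\in\cC_{s-1}$, possibly equal, \emph{adjacent} if $\dd(A,B)\le k_s+1/2$. Call two observations adjacent if their clusters are. Let $U(A)$ be the union of the clusters adjacent to $A$.
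\STATE Call $A$ a \emph{pivot} if $|U(A)|\ge w_s/2$ and at least $99\%$ of the pairs in $U(A)\times U(A)$ are adjacent. List the pivots in any order.
\STATE Assign each $B\in\cC_{s-1}$ to the first pivot $A$, if any, with $|U(B)\cap U(A)|>|U(A)|/2$.
\STATE Form the union of the clusters assigned to each pivot. Let $\cC_s$ consist of the unions of size at least $w_s/2$, and set all other clusters aside.
\STATE Within each member of $\cC_s$, join its constituent clusters by single linkage, using $\dd$ rounded to the nearest element of $\{k_{s-1}+1,\dots,k_s\}$.
\ENDFOR
\STATE Join everything not yet joined at level $H$.
\end{algorithmic}
\textbf{Output:} a dendrogram with merge levels $\hat t(i,j)$ and merge heights $\hat m(i,j)=H-\hat t(i,j)$
\end{algorithm}

Since $|\cC_s|\le2n/w_s$, the algorithm takes $O(n^2p+n^3)$ operations.

\section{Performance analysis}\label{sec:theory}

\subsection{Above the threshold, merge heights are exact for almost all observations}

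Our first main result says that the merge distortion is zero once a vanishing fraction of the observations is left out.

\begin{thm}\label{thm:all}
Assume \textbf{A\ref{a:growth}} and \textbf{A\ref{a:inc}}, fix $\epsilon>0$, and let $p\ge(2+\epsilon)\log n/\log\log n$. There is a constant $c>0$ such that, with probability tending to one, some $\mathcal I\subseteq[n]$ with
\[
|\mathcal I|\ge\big(1-e^{-cp/(\log\log n)^6}\big)\,n
\]
has the following property: the output of algorithm~\ref{alg:vote} satisfies $\hat m(i,j)=m(Z_i,Z_j)$ for all distinct $i,j\in\mathcal I$.
\end{thm}

The proof is in appendix~\ref{app:all}. Some observations do have to be left out. In the complete binary tree with Gaussian increments, suppose we are told the clades of level $2$ and the positions of their ancestors. There remain $n/4$ independent choices between three pairings. The Kullback--Leibler divergences between these pairings are $O(p)$, so each choice is wrong with probability at least $e^{-Cp}$. Recovering every merge height therefore needs order $\log n$ dimensions.

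\subsection{Below the threshold, no clustering does better than chance}

Consider any partition of $[n]$ into sets of size at least two, computed from the data and from knowledge of $\mathcal T$. Let $I$ be uniform on $[n]$ and let $J$ be uniform among the other members of its cluster. For comparison, let $J'$ be uniform on $[n]\setminus\{I\}$.

\begin{thm}\label{thm:nothing}
Assume \textbf{A\ref{a:growth}} and \textbf{A\ref{a:top}}, with standard Gaussian increments. Fix $\epsilon>0$ and let $p\le(2-\epsilon)\log n/\log\log n$. There is a constant $C$ such that, for every method of computing the partition,
\[
\max_{0\le k\le H}\Big|\prob\big(t(Z_I,Z_J)\le k\big)-\prob\big(t(Z_I,Z_{J'})\le k\big)\Big|\le C\sqrt{\frac p{\log n}}\longrightarrow0 .
\]
\end{thm}

The proof is in appendix~\ref{app:nothing}. The number of clusters is unrestricted. In the complete binary tree, for example, two members of an estimated cluster lie on the same side of the root with probability $1/2+o(1)$, whether the method returns two clusters or $n/2$.

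\subsection{At the threshold, the levels appear one at a time}

Now let $\mathcal T$ be the complete binary tree, so $H=\log_2n$, and let the increments be standard Gaussian. \emph{Greedy pairing} starts from the singletons. In each round it repeatedly pairs the two unpaired clusters with the closest centroids, and then merges every pair. Define
\[
v_k=4(1-2^{-k}),\qquad z_k=\frac1{\sqrt p}\Big(\frac p2\log\frac H{v_k}-\log n\Big),
\]
and let $\Phi$ be the standard normal distribution function.

\begin{thm}\label{thm:window}
Fix $k\ge1$ and suppose $p/p^*\to1$. For any partition computed from the data, the expected fraction of the clades of level $k$ which appear as clusters is at most $\Phi(z_k)+o(1)$. For $k$ rounds of greedy pairing it equals $\Phi(z_k)+o(1)$.
\end{thm}

The proof is in appendix~\ref{app:window}. Level $k$ thus has its own threshold,
\[
p_k=\frac{2\log n}{\log(H/v_k)},\qquad v_k=2,\ 3,\ \tfrac72,\ \tfrac{15}4,\ \dots
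\]
Consecutive thresholds are separated by order $\log n/(\log\log n)^2$. Each has a much narrower window, of width of order $(\log n)^{1/2}/(\log\log n)^{3/2}$.

\subsection{Interpretation}

A rough count explains the threshold. An observation has about $\mu^t$ relatives which merge with it at level $t$. They are spread over a region about $t^{p/2}$ times the volume of its immediate neighbourhood, so about $\mu^tt^{-p/2}$ of them fall in that neighbourhood. The logarithm of this number is convex in $t$, and so is largest at $t=1$ or $t=H$. The neighbours of an observation are therefore mostly close relatives when $H^{p/2}\gg n$, and mostly unrelated when $H^{p/2}\ll n$. Relatives of intermediate degree never dominate, which is why there is no intermediate phase.

Near $p^*$ the first split cannot be seen directly. The two children of the root of a binary tree are at distance about $\sqrt{2p}$, while their descendants have standard deviation about $\sqrt H\gg\sqrt p$ in every direction. A classifier given only these two positions has error tending to $1/2$. Algorithm~\ref{alg:vote} classifies almost every observation correctly because it follows the chain of intermediate ancestors.

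\section{Comparison with dot product clustering}\label{sec:dot}

The algorithm of \cite{gray} repeatedly merges the two clusters with the largest average dot product. In a deep tree, the differences between dot products of close relatives are dominated by their displacements along one direction, that of their common ancestor. This has the following consequence, proved in appendix~\ref{app:rest}.

\begin{prop}\label{prop:dot}
For the complete binary tree with standard Gaussian increments and $p=o(\log n)$, the expected fraction of sibling pairs which are clusters of the dot product dendrogram tends to zero.
\end{prop}

By theorem~\ref{thm:all}, there is a range of dimensions in which this happens although almost the whole tree is recoverable. Dot products have a different advantage: they allow the leaves to have unequal heights, which algorithm~\ref{alg:vote} does not.

\section{Limitations and opportunities}

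Our model is narrower than that of \cite{gray}. We assume independent increments of known variance, integer heights and leaves of equal height. Continuous-time trees, such as the Yule tree, are not covered, and our lower bounds are for Gaussian increments. The results are asymptotic and involve iterated logarithms, so algorithm~\ref{alg:vote} establishes what is possible in polynomial time but is not tuned for practical sample sizes.

Theorem~\ref{thm:window} treats each fixed level. Its thresholds increase to $2\log n/\log(H/4)$, and we leave open whether this limit gives the second-order threshold for the first split.

\appendix
\section*{Appendices}

Throughout, $H$ is sufficiently large. The positive constants $c,C$ may change from line to line and depend only on $\epsilon$ and the constants in the assumptions (and on $k$ in appendix~\ref{app:window}). Put $\lambda=\log H=\log\log n+O(1)$. After halving $\epsilon$, we may replace $\log\log n$ by $\lambda$ in the hypotheses of theorems~\ref{thm:all} and~\ref{thm:nothing}.

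\section{Proof of Theorem \ref{thm:all}}\label{app:all}

Many of the comparisons made by the algorithm will be wrong. We show that every small region of $\R^p$ contains few of them, and then that voting repairs errors which are sparse in this sense.

We use repeatedly that $\log n\le p\lambda/(2+\epsilon)$, that $p$ exceeds every fixed power of $L$, and that $\mu^L$ exceeds every fixed power of $H$. Identify observations with leaves. The \emph{mass} of a collection of disjoint clades or clusters is the sum of their sizes. Let $\bM_A$ be the centroid of $A$ and put $\|y\|_*=\|y\|/\sqrt p$. Then
\begin{equation}\label{eq:identity}
2\dd(A,B)=\|\bM_A-\bM_B\|_*^2+\dd(A,A)+\dd(B,B).
\end{equation}
For a vertex $x$, let $\mathcal B(x,r)$ be the set of vertices $y$ of the same level with $\|\bM_y-\bM_x\|_*\le r$.

\subsection{Concentration and anti-concentration}

\begin{lem}\label{lem:conc}
Let $x,y$ have level $j$, possibly with $x=y$, and put $g=t(x,y)-j+\lambda$. For $z>0$,
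\[
\prob\big(|\dd(x,y)-\E\dd(x,y)|>z\big)\le2\exp\big(-cp\min\{z^2/g^2,\,z/g\}\big).
\]
Also $\E\dd(x,y)=t(x,y)$ if $x\ne y$, and $j-C\lambda\le\E\dd(x,x)\le j$.
\end{lem}

\begin{proof}
Take two independent uniform leaves of $x$, and let $O$ be the number of edges below $x$ shared by their paths from $x$. By \textbf{A\ref{a:growth}}, $\prob(O\ge d)\le K^2\mu^{-d}$, so $\E O^2\le C\lambda^2$. The statements about means follow, since $\E\dd(x,x)=j-\E O$.

Let $f$ be the signed indicator of the edges on the path between independent uniform leaves of $x$ and $y$. Then $2p\,\dd(x,y)$ is a quadratic form in the increments, whose matrix has $p$ diagonal blocks equal to $Q=\E ff^\top$. If $f'$ is an independent copy of $f$, then $|\langle f,f'\rangle|$ is at most $2(t(x,y)-j)$ plus four overlaps of the kind just considered. Hence $\|Q\|_{\rm op}^2\le\|Q\|_F^2=\E\langle f,f'\rangle^2\le Cg^2$. Now apply the Hanson--Wright inequality \cite{rv}: under \textbf{A\ref{a:inc}}, a quadratic form with matrix $R$ deviates from its mean by more than $u$ with probability at most $2\exp(-c\min\{u^2/\|R\|_F^2,\,u/\|R\|_{\rm op}\})$.
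\end{proof}

By lemma~\ref{lem:conc} and a union bound, the following event $\mathcal E$ has probability tending to one. For every level $j$ and all vertices $x,y$ of that level,
\[
|\dd(x,x)-j|\le L/100,\qquad \dd(x,y)\le H^2,\qquad \dd(x,y)\le j+L^2/4\ \text{ if }t(x,y)\le j+4L .
\]
Indeed, each inequality fails with probability at most $2e^{-cp\lambda^2}$. On $\mathcal E$, \eqref{eq:identity} gives
\begin{equation}\label{eq:close}
t(x,y)\le j+4L\quad\text{or}\quad\dd(x,y)\le j+5L\qquad\Longrightarrow\qquad y\in\mathcal B(x,L).
\end{equation}

\begin{lem}\label{lem:ball}
Let $G$ be a signed sum of $b$ distinct increments. For every $z\in\R^p$ and $r\ge1$,
\[
\prob(\|z+G\|_*^2\le r)\le(Cr/b)^{p/2},\qquad \prob(\|z+G\|_*^2\le0.96\,b)\le e^{-cp}.
\]
\end{lem}

\begin{proof}
By the Berry--Esseen theorem, a coordinate $G_i$ lies in any given interval of length $\sqrt r$ with probability at most $C\sqrt{r/b}$. Thus $\E\exp(-(z_i+G_i)^2/r)\le C\sqrt{r/b}$, and the first bound follows from independence and Markov's inequality. The variables $(z_i+G_i)^2/(z_i^2+b)$ are independent and nonnegative, with mean one and bounded second moment. The second event implies that their sum is at most $0.96p$. Chernoff's bound, with $e^{-u}\le1-u+u^2/2$ for $u\ge0$, completes the proof.
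\end{proof}

\subsection{Wrong comparisons are sparse everywhere}

Fix a stage $s$ and write $j=k_{s-1}$, $k=k_s$, $w=w_s$ and $q=\lceil\lambda\rceil$. A \emph{family} is the set of vertices of level $j$ below one vertex of level $\min\{j+L^3,H\}$. A \emph{zone} is a union of at most $q$ families. Note that a vertex of level $j+b$ has at most $K^2\mu^b$ descendants of level $j$.

\begin{lem}\label{lem:zone}
For a given $x$ of level $j$, the set $\mathcal B(x,4L)$ lies in the family of $x$ with probability at least $1-e^{-2p}$. With probability at least $1-1/n$, every such set lies in a zone.
\end{lem}

\begin{proof}
The function $b\mapsto b\log\mu+\frac p2\log(16CL^2/b)$ is convex. At $b=L^3$ it is less than $-3p$. At $b=H$ it is at most $p\lambda\big(\frac1{2+\epsilon}-\frac12+o(1)\big)<-3p$. Therefore
\begin{equation}\label{eq:sum}
\sum_{b=L^3}^HK^2\mu^b\,(16CL^2/b)^{p/2}\le e^{-2p}.
\end{equation}
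With lemma~\ref{lem:ball}, this proves the first claim.

If $\mathcal B(x,4L)$ lies in no zone, it contains vertices $y_0=x,y_1,\dots,y_q$ from distinct families. Let $b_i>L^3$ be the number of edges from $y_i$ up to the first ancestor of an earlier term. Given the earlier terms and $b_i$, there are at most $qK^2\mu^{b_i}$ choices of $y_i$. The increments on these $b_i$ edges do not affect the earlier centroids, so lemma~\ref{lem:ball} applies conditionally on all other increments. By \eqref{eq:sum}, the expected number of such sequences is at most $n(qe^{-2p})^q\le ne^{-p\lambda}\le1/n$.
\end{proof}

Call a pair of distinct vertices $x,y$ of level $j$ \emph{wrong} if
\[
t(x,y)\le k\ \text{ and }\ |\dd(x,y)-t(x,y)|>\tfrac14,\qquad\text{or}\qquad t(x,y)>k\ \text{ and }\ \dd(x,y)<k+\tfrac34 .
\]
In either case the deviation from the mean exceeds $\frac14\max\{1,t(x,y)-k\}\ge g/(16L)$, with $g$ as in lemma~\ref{lem:conc}. Hence
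\begin{equation}\label{eq:wrong}
\prob\big((x,y)\text{ is wrong}\big)\le2e^{-cp/L^2}.
\end{equation}
Near $p^*$ this bound is $n^{-o(1)}$, too large for a union bound over pairs. The next lemma takes its place.

\begin{lem}\label{lem:wrong}
Except with probability $1/n$, on $\mathcal E$ every zone satisfies
\[
\sum_{(x,y)\text{ wrong, in the zone}}|x||y|\le\mu^{2k+L/2}.
\]
\end{lem}

\begin{proof}
Suppose a zone violates the bound. We choose $r=L^3$ wrong pairs from it, one at a time. Given the earlier pairs, mark their vertices, all their ancestors, and the root. Let $b(x)$ be the number of edges from $x$ up to the first marked vertex. We require the next pair to satisfy
\begin{equation}\label{eq:fresh}
b(x)+b(y)\ge2(k-j)+L/4 .
\end{equation}
The vertices with $b(x)=b$ have mass at most $2rK\mu^{j+b}$. So pairs violating \eqref{eq:fresh} contribute at most $(5L)^2(2rK)^2\mu^{2k+L/4}<\mu^{2k+L/2}$ to the sum, and a suitable wrong pair exists.

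Now fix a deterministic sequence of $r$ pairs satisfying \eqref{eq:fresh}. Reveal, pair by pair, the increments above and below their vertices. There are two cases for the next pair $(x,y)$.

If $b(x)$ and $b(y)$ are both at least $t(x,y)-j$, then $\dd(x,y)$ depends only on unrevealed increments. So \eqref{eq:wrong} holds conditionally.

Otherwise the most recent common ancestor of $x$ and $y$ is marked. Then $\bM_x-\bM_y$ contains a signed sum of $b(x)+b(y)$ unrevealed increments, independent of its other terms, and \eqref{eq:fresh} forces $t(x,y)>k$. If the pair is wrong and $\mathcal E$ holds, \eqref{eq:identity} and $k-j\le2L$ give
\[
\|\bM_x-\bM_y\|_*^2\le2(k-j)+\tfrac32+L/50\le0.96\,\big(b(x)+b(y)\big).
\]
By lemma~\ref{lem:ball}, this inequality has conditional probability at most $e^{-cp}$.

Thus $\mathcal E$ holds and all $r$ pairs are wrong with probability at most $(2e^{-cp/L^2})^r$. There are at most $n^q$ zones, each with at most $qK^2\mu^{L^3}=e^{o(p/L^2)}$ vertices. A union bound over zones and sequences gives $\exp(qp\lambda/2-cpL/2)\le1/n$.
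\end{proof}

From now on assume that $\mathcal E$ holds, together with the uniform conclusions of lemmas~\ref{lem:zone} and~\ref{lem:wrong} at every stage. This has probability tending to one. Put $\eta=H^{-10}$. The following definitions concern true clades and do not depend on the algorithm.
\begin{itemize}
\item A vertex of level $j$ is \emph{rogue} if the vertices forming a wrong pair with it have mass greater than $\eta w$.
\item A vertex of level $k$ is \emph{faulty} if its rogue descendants of level $j$ have mass greater than $\eta w$. Leaves are never faulty.
\item A vertex of level $j$ is \emph{suspect} if it is rogue or its ancestor of level $k$ is faulty.
\end{itemize}

Fix $x$ of level $j$. By \eqref{eq:close}, a wrong pair which meets $\mathcal B(x,2L)$ lies in $\mathcal B(x,3L)$, and this set lies in a zone. So the rogue vertices in $\mathcal B(x,2L)$ have mass at most $\mu^{2k+L/2}/(\eta w)$. A faulty vertex with a descendant in $\mathcal B(x,L)$ has all its descendants of level $j$ in $\mathcal B(x,2L)$, so there are at most $\mu^{2k+L/2}/(\eta w)^2$ such vertices. For $s<S$ it follows that
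\begin{equation}\label{eq:suspect}
\text{mass of the suspects in }\mathcal B(x,L)\ \le\ 2K^3\eta^{-2}\mu^{k+L/2}\ \le\ \frac{\eta w_{s+1}}{2(H+2)} .
\end{equation}
In particular, by \eqref{eq:close},
\begin{equation}\label{eq:faulty}
\text{below any vertex of level }k_{s+1}\text{, the faulty vertices of level }k_s\text{ have mass at most }\eta w_{s+1}.
\end{equation}
This holds trivially for $s=0$ too.

\subsection{Voting repairs sparse errors}

\begin{lem}\label{lem:vote}
In stage $s$, let $G$ be a union of clusters from $\cC_{s-1}$ with $|G|\ge0.9w$. Suppose $|U(B)\triangle G|\le\delta w$ for every cluster $B\subseteq G$, where $0\le\delta\le10^{-3}$. Then some member of $\cC_s$ contains $G$ and at most $3\delta w$ other observations.
\end{lem}

\begin{proof}
Every cluster $A\subseteq G$ is a pivot, because $|U(A)|\ge0.89w$ and at most $3\delta w|U(A)|$ pairs in $U(A)\times U(A)$ are not adjacent. Now let $A$ be any pivot, $U=U(A)$ and $f=|U\cap G|/|U|$. Each observation in $G$ is adjacent to a fraction of $U$ within $2\delta$ of $f$. Hence $f(1-f-2\delta)\le0.01$, so $f\le0.02$ or $f\ge0.98$. All of $G$ is therefore assigned to the first pivot with $f\ge0.98$.

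Any other observation assigned to this pivot is adjacent to at least $0.48|U|$ members of $U\cap G$. Each member of $U\cap G$ is adjacent to at most $\delta w$ observations outside $G$. So there are at most $\delta w/0.48\le3\delta w$ such observations.
\end{proof}

Call $A$ a \emph{$\delta$-copy} of $F$ if $|A\triangle F|\le\delta|F|$, and simply a \emph{copy} if $\delta=H^{-8}$. On $\mathcal E$, replacing the arguments of $\dd$ by copies changes its value by at most $2H^{-6}$.

\begin{lem}\label{lem:induct}
The following hold for $0\le s\le S$.
\begin{itemize}
\item[(a)] Each non-faulty vertex $v$ of level $k_s$ has a $30s\eta$-copy $A_v\in\cC_s$. If $s\ge1$, then $A_v$ contains $A_x$ for each descendant $x$ of level $k_{s-1}$ which is neither faulty nor rogue.
\item[(b)] Call the other members of $\cC_s$ \emph{spurious}. If $s<S$, the spurious clusters adjacent in stage $s+1$ to any one member of $\cC_s$ have mass at most $\eta w_{s+1}$.
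\end{itemize}
\end{lem}

\begin{proof}
Both claims are immediate for $s=0$. Assume them for $s-1$.

For (a), let $G$ be the union of the clusters $A_x$ named there. By \eqref{eq:faulty}, and since $v$ is not faulty,
\[
|G\triangle v|\le30(s-1)\eta|v|+2\eta w .
\]
In particular $|G|\ge0.9w$. Take $A_x\subseteq G$. It is adjacent to itself, by $\mathcal E$. If $y$ is not faulty and $(x,y)$ is not wrong, then $A_x$ is adjacent to $A_y$ exactly when $y$ lies below $v$. So $U(A_x)\triangle G$ is covered by the spurious clusters adjacent to $A_x$, the $A_y$ with $(x,y)$ wrong, and the $A_y$ with $y$ rogue and below $v$. These have masses at most $\eta w$, $2\eta w$ and $2\eta w$. Lemma~\ref{lem:vote} with $\delta=5\eta$ gives a cluster containing $G$ and at most $15\eta w$ other observations. Since $w\le|v|$, this proves (a).

For (b), let $A\in\cC_s$ have pivot $P$. Each observation in $A$ is adjacent to more than half of $U(P)$. Each observation in $U(P)$ is adjacent to at most $\eta w$ observations from spurious members of $\cC_{s-1}$. So $A$ contains at most $2\eta w\le4\eta|A|$ such observations. Therefore $A$ is a copy of the union $F(A)$ of the clades $x$ of level $j$ with $A_x\subseteq A$. The sets $F(A)$ are disjoint for different $A$. If $A$ is spurious, then by (a) every clade in $F(A)$ is suspect.

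Let $F$ be any union of clades of level $j$ of which $A$ is a copy, for instance $F(A)$. Let $R$ be the union of the spurious clusters adjacent to $A$ in stage $s+1$, and suppose it is nonempty. Then $R$ is a copy of a union $F'$ of suspects, and $\dd(A,R)\le k_{s+1}+1/2$. Hence some clade $x$ of level $j$ in $F$ has $\dd(x,F')\le k_{s+1}+1$. By Markov's inequality, the clades $y$ in $F'$ with $\dd(x,y)\le k_{s+1}+2$ have mass at least $|F'|/(H+2)$. They lie in $\mathcal B(x,L)$ by \eqref{eq:close}. Thus
\begin{equation}\label{eq:junk}
|R|\le2(H+2)\max_{x\subseteq F\text{ of level }j}\big\{\text{mass of the suspects in }\mathcal B(x,L)\big\},
\end{equation}
and \eqref{eq:suspect} gives (b).
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:all}]
For a leaf, let $u_s$ denote its ancestor of level $k_s$. Call the leaf \emph{clean} if, for every $0\le s<S$, the set $\mathcal B(u_s,4L)$ contains no wrong pair. By the first claim of lemma~\ref{lem:zone} and \eqref{eq:wrong}, the unconditional probability that a given leaf is not clean is at most
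\[
H\big(e^{-2p}+2(K^2\mu^{L^3})^2e^{-cp/L^2}\big)\le e^{-cp/(2L^2)}.
\]
By Markov's inequality, the set $\mathcal I$ of clean leaves has the stated size with probability tending to one.

Take a clean leaf and $s\ge1$, and let $x$ range over the descendants of $u_s$ of level $k_{s-1}$. By \eqref{eq:close}, no such $x$ belongs to a wrong pair. So none is rogue, and $u_s$ is not faulty.

If $s\ge2$, no vertex of $\mathcal B(u_{s-2},3L)$ belongs to a wrong pair, so $\mathcal B(u_{s-2},2L)$ contains no suspect. All descendants of $u_s$ of level $k_{s-2}$ lie in $\mathcal B(u_{s-2},L)$. Hence no $x$ is faulty, and \eqref{eq:junk}, applied to $\cC_{s-1}$ with $F=x$, shows that no spurious cluster is adjacent to $A_x$. Both conclusions are trivial if $s=1$.

Lemma~\ref{lem:vote} now applies with $\delta=0$, so $A_{u_s}$ is exactly the union of the $A_x$. The rounded values of $\dd$ between these clusters are the true merge levels. These form an ultrametric, which single linkage reproduces. By induction on $s$, a clean leaf belongs to $A_{u_s}$ for every $s$. Two clean leaves are therefore joined at their true merge level, in the first stage at which their ancestors $u_s$ coincide.
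\end{proof}

\section{Proof of Theorem \ref{thm:nothing}}\label{app:nothing}

Write $\varphi_h$ for the density of $N(0,h\mathbf I_p)$. Let $G\sim\varphi_t$ and $G'\sim\varphi_{h-t}$ be independent, and put $W=\varphi_t(G)/\varphi_h(G+G')$. Each coordinate contributes $\frac12\log(h/t)+\frac12(\alpha^2-\beta^2)$ to $\log W$, where $\alpha,\beta$ are standard normal with correlation $\sqrt{t/h}$. Factorising the difference of squares writes the second term as $\sqrt{1-t/h}$ times a product of two independent standard normals. So for $0\le\theta\le1$,
\begin{equation}\label{eq:W}
\E W^\theta=(h/t)^{\theta p/2}\big(1-\theta^2(1-t/h)\big)^{-p/2}.
\end{equation}

We first show that the data carry little information about any binary property of the leaves.

\begin{lem}\label{lem:info}
Under the hypotheses of theorem~\ref{thm:nothing}, let $\chi$ be any map from the leaves to $\{-1,1\}$ and put $\sigma_i=\chi(Z_i)$. The mutual information between $\sigma=(\sigma_1,\dots,\sigma_n)$ and the data is at most $Cnp/H$.
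\end{lem}

\begin{proof}
The mutual information is at most the expected Kullback--Leibler divergence of the law of the data, given $\sigma$, from $\varphi_H^{\otimes n}$. Expand this by the chain rule. By convexity, the $i$th term can only increase if we also condition on $Z_1,\dots,Z_{i-1}$ and on the positions of all non-leaf vertices. Then $Z_i$ is uniform on the set $R_i$ of unused leaves with sign $\sigma_i$, so the $i$th term is at most
\[
\E\log\Big(\frac1{|R_i|}\sum_{u\in R_i}\frac{\varphi_1(\bY_i-\bX(\mathrm{Pa}_u))}{\varphi_H(\bY_i)}\Big).
\]
Let $\bX_t$ be the position of the ancestor of $Z_i$ at level $t$, and put $W_t=\varphi_t(\bY_i-\bX_t)/\varphi_H(\bY_i)$. Given $Z_1,\dots,Z_n$ and the increments on the path to $Z_i$, the summand for $u$ has mean $W_t$ with $t=\max\{1,t(u,Z_i)\}$. The law of $(W_1,\dots,W_H)$ depends neither on $i$ nor on $Z_1,\dots,Z_n$. By Jensen's inequality, the mutual information is therefore at most
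\begin{equation}\label{eq:jensen}
n\,\E\log\sum_{t=1}^H\omega_tW_t,
\end{equation}
where $\omega$ is the law of $\max\{1,t(u,Z_i)\}$ for $i$ uniform on $[n]$ and $u$ uniform on $R_i$.

The probability that $u=Z_i$ is $n^{-1}\sum_i|R_i|^{-1}\le2(1+\log n)/n$. Given $Z_i$, each other leaf of the same sign is chosen with probability at most $1/n'$, where $n'$ is the number of leaves of that sign. Averaging over the two signs,
\[
\omega_t\le\frac2n\max_{v\text{ of level }t}|v|+\mathbf 1\{t=1\}\frac{2(1+\log n)}n .
\]
For $x,y\ge0$ we have $\log(x+y)\le2(\sqrt{x+y}-1)\le x-1+2\sqrt y$. So the expectation in \eqref{eq:jensen} is at most
\[
\sum_{t\ge H/2}\omega_t(\E W_t-1)+2\sum_{t<H/2}\sqrt{\omega_t}\;\E\sqrt{W_t}.
\]
For $t=H-d\ge H/2$, \eqref{eq:W} gives $\E W_t=(H/t)^p\le e^{2pd/H}$. By \textbf{A\ref{a:top}}, and since $p/H\to0$, the first sum is at most $2C_0\sum_{d\ge0}e^{-c_0d}(e^{2pd/H}-1)\le Cp/H$.

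By \eqref{eq:W} and \textbf{A\ref{a:growth}}, each term of the second sum is at most
\[
(4/3)^{p/2}(CHK)^{1/2}\Big(\frac{\mu^t(H/t)^{p/2}}n\Big)^{1/2}.
\]
The first two factors are $n^{o(1)}$. The logarithm of the expression in brackets is convex in $t$. It is at most $-\frac\epsilon2\log n+C$ at $t=1$, and equals $-\frac12\log n+O(p)$ at $t=H/2$. The second sum is thus at most $n^{-c}\le p/H$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:nothing}]
Fix $\chi$, and let $F(\sigma,\bY)$ be the average of $\sigma_I\sigma_J$ over the choice of $I$ and $J$. Both $I$ and $J$ are uniform on $[n]$, so transposing two entries of $\sigma$ changes $F$ by at most $8/n$. Let $\sigma'$ be an independent copy of $\sigma$. For any fixed value $y$ of the data, $F(\sigma',y)$ has mean $\E\sigma_I\sigma_{J'}$. By the Azuma--Hoeffding bound for random permutations, it is sub-Gaussian with variance parameter $C/n$.

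The Donsker--Varadhan inequality implies that, if $F(\sigma',\bY)$ is sub-Gaussian with variance parameter $\tau^2$, then $|\E F(\sigma,\bY)-\E F(\sigma',\bY)|^2$ is at most $2\tau^2$ times the mutual information of $\sigma$ and $\bY$ \cite[Lemma 1]{xu}. Lemma~\ref{lem:info} therefore gives
\[
|\E\sigma_I\sigma_J-\E\sigma_I\sigma_{J'}|\le C\sqrt{p/H},
\]
uniformly in $\chi$. Finally, choose $\chi$ by giving each clade of level $k$ an independent uniform sign. The mean of $\chi(u)\chi(u')$ is then $\mathbf 1\{t(u,u')\le k\}$, so averaging over $\chi$ proves the theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:window}}\label{app:window}

Let $u$ be a vertex of level $l\ge1$ with children $x,y$, and put $\bD_u=\bM_x-\bM_y$. The vectors $\bD_u$ and $\bM_{\rm root}$ are uncorrelated, by the symmetry which exchanges two children, and so are independent. Summing variances of increments gives
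\[
\bD_u\sim\varphi_{v_l},\qquad \bM_u\sim\varphi_{h_l},\qquad h_l=H-l+1-2^{-l}.
\]
Define the log-likelihood ratio of the pair against two independent centroids,
\[
\iota_u=\log\frac{\varphi_{h_l}(\bM_u)\,\varphi_{v_l}(\bD_u)}{\varphi_{h_{l-1}}(\bM_x)\,\varphi_{h_{l-1}}(\bM_y)} .
\]
As in the derivation of \eqref{eq:W}, $\iota_u$ is $\frac p2\log\big(h_{l-1}^2/(h_lv_l)\big)$ plus $1-v_l/(2h_{l-1})$ times a sum of $p$ independent products of two independent standard normals. Put $l_0=\lceil2\log_2H\rceil$. Uniformly for $l\le l_0$ and $\delta\in\R$, the central limit theorem gives
\begin{equation}\label{eq:clt}
\E\iota_u=\log n+z_l\sqrt p+O(1),\qquad \operatorname{Var}\iota_u\le p,\qquad \prob(\iota_u>\log n+\delta\sqrt p)=\Phi(z_l-\delta)+o(1).
\end{equation}
At every level, $\E|\iota_u|=O(H)$.

Let $r(x)$ be the rank of $\bM_y$, by distance from $\bM_x$, among the other centroids of level $l-1$. Put $r_u=\max\{r(x),r(y)\}$.

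\begin{lem}\label{lem:rank}
There is $\gamma=o(1)$ such that, for each $u$ of level $1\le l\le l_0$, with probability $1-O(H^{-2})$,
\[
r_u-1\le\exp(\log n-\iota_u+\gamma\sqrt p).
\]
\end{lem}

\begin{proof}
It suffices to bound $r(x)$. For $t>l$, let $\bX_t$ be the position of the ancestor of $x$ at level $t$, and put $s_t=v_l/2+t-l$, so that $s_H=h_{l-1}$. There are $2^{t-l}$ vertices $x'$ of level $l-1$ with $t(x,x')=t$. For each of them, $\bM_x-\bX_t$ and $\bM_{x'}-\bX_t$ are independent with density $\varphi_{s_t}$. Except with probability $e^{-cp}$,
\begin{equation}\label{eq:typical}
\|\bD_u\|^2\le1.1v_lp,\qquad\|\bM_x-\bX_t\|\le2\sqrt{ps_t}\quad\text{for all }t>l .
\end{equation}

First take $t=l+d\le H/2$. The bound $\prob(\chi_p^2\le\beta p)\le(\beta e^{1-\beta})^{p/2}$, with $\beta=1.1v_l/(v_l+2d)$, gives
\[
\prob\big(\|\bM_{x'}-\bM_x\|^2\le1.1v_lp\big)\le\min\{0.97,\,6/d\}^{p/2}.
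\]
Multiply by $2^d$ and sum over $d$. For $12\le d\le H/2$ the terms are log-convex, with end values $2^{12-p/2}$ and $n^{-1/2+o(1)}$. The whole sum is thus at most $e^{-cp}$, and except with this probability none of these vertices contributes to the rank.

For $t>H/2$, condition on the increments above and below $u$. The ball of radius $\|\bD_u\|$ about $\bM_x$ has volume at most $1/\varphi_{v_l}(\bD_u)$, because $\varphi_{v_l}$ integrates to one. Under \eqref{eq:typical}, the density of $\bM_{x'}$ on this ball is at most $\varphi_{s_t}(\bM_x-\bX_t)e^{Cp/\sqrt H}$. Also $\varphi_{h_l}(\bM_u)/\varphi_{h_{l-1}}(\bM_y)\le e^{Cp/\sqrt H}$. So the conditional mean number of these centroids in the ball is at most\[
e^{-\iota_u+Cp/\sqrt H}\sum_{t>H/2}2^tW_t,\qquad W_t=\frac{\varphi_{s_t}(\bM_x-\bX_t)}{\varphi_{h_{l-1}}(\bM_x)} .
\]
By \eqref{eq:W}, $\E W_t=(h_{l-1}/s_t)^p\le e^{3p(H-t)/H}$, so the sum has mean at most $3n$. Markov's inequality proves the lemma with $\gamma\sqrt p=Cp/\sqrt H+2\log H$, which is $o(\sqrt p)$.
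\end{proof}

By passing to subsequences, we may assume that $z_k$ has a limit in $[-\infty,\infty]$.

\paragraph{Greedy pairing.}
There is nothing to prove if $z_k\to-\infty$. Otherwise $z_l\to\infty$ for $l<k$, since $z_l-z_k\ge c\sqrt p$. By lemma~\ref{lem:rank} and \eqref{eq:clt}, the expected fraction of the vertices $u$ of level $l\le k$ with $r_u=1$ is at least $\Phi(z_l)-o(1)$. If both children of such a vertex are clusters at the start of round $l$, they are paired together unless one is paired with a cluster which is not a clade. Each such cluster spoils at most one pair in this way. By induction, the expected fraction of incorrect clusters is $o(1)$ after each round $l<k$, and round $k$ recovers an expected fraction at least $\Phi(z_k)-o(1)$.

\paragraph{Arbitrary estimators.}
We may now assume that $z_k$ is bounded above. The idea is that an estimator which found many pairs with $\iota_u<\log n$ would describe the data and the tree more concisely than their true law allows.

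Let $\bM$ list the $N=n/2^{k-1}$ centroids of level $k-1$ in random order. The differences $\bD_u$ of levels less than $k$ are independent of these centroids, so the data can be simulated from $\bM$. It therefore suffices to bound the number of true sibling pairs in a partial matching $\hat P(\bM)$ of $[N]$. After fixing any additional randomness, $\hat P$ is a deterministic function of $\bM$.

The tree $\tau$ on $[N]$ is uniform over $N!/2^{N-1}$ possibilities. In what follows, $u$ ranges over its $N-1$ internal vertices, and those of level $k$ are identified with pairs. Put $f_0(\bM)=\prod_i\varphi_{h_{k-1}}(\bM_i)$. Each map $(\bM_x,\bM_y)\mapsto(\bM_u,\bD_u)$ preserves volume, so the ratios defining $\iota_u$ telescope. The joint density of $(\tau,\bM)$ is thus
\[
f(\tau,\bM)=\frac{2^{N-1}}{N!}f_0(\bM)\,e^{\sum_u\iota_u}=f_0(\bM)\exp\Big(\sum_u(\iota_u-\log n)+O(N)\Big).
\]

Consider a second procedure for generating $(\tau,\bM)$, which aborts if its choices are inconsistent.
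\begin{enumerate}
\item Choose a partial matching $P$ of $[N]$ with probability proportional to $n^{-|P|}$. The normalising constant is at most $(1+1/n)^{N^2/2}\le e^N$.
\item Draw $\bM$ from the probability density $f_0(\bM)\exp(\sum_{u\in P}\iota_u)$.
\item Add to $P$ a uniformly random subset of $\hat P(\bM)$.
\item Complete the tree level by level. At each step take the first unpaired vertex and, with probability $1/(r(1+\log n))$, pair it with the vertex of the same level whose centroid is the $r$th nearest. These probabilities sum to at most one; abort with the remaining probability.
\end{enumerate}
Let $\tilde f$ be the resulting sub-probability density. Keep only the route on which $P$ consists of the pairs of $\tau$ at level $k$ with $\iota_u>\log n$, and step 3 adds the other correct pairs of $\hat P$. This gives
\[
\tilde f(\tau,\bM)\ge f_0(\bM)\exp\Big(\sum_{u\in P}(\iota_u-\log n)-\sum_{u\notin P\cup\hat P}\log r_u-CN\log H\Big).
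\]
Since $\E\log(f/\tilde f)\ge0$ under the true law,
\begin{equation}\label{eq:code}
\E\sum_{u\in\hat P\setminus P}(\log n-\iota_u)\le\E\sum_{u\notin P\cup\hat P}(\iota_u-\log n+\log r_u)+CN\log H .
\end{equation}

We show that the right side is $o(N\sqrt p)$. The $O(n/H^2)$ vertices of level greater than $l_0$ contribute $O(n/H)$. So do the failures of lemma~\ref{lem:rank}, on using $\log r_u\le\log n$ for them. Apart from these contributions, each summand is at most
\[
(\iota_u-\log n)_++\gamma\sqrt p+\log2 .
\]
At level $k$ the positive part vanishes, because $u\notin P$. For $k<l\le l_0$, \eqref{eq:clt} gives $\E\iota_u\le\log n-cp$ and $\operatorname{Var}\iota_u\le p$, so the positive part has mean $O(1)$. The right side of \eqref{eq:code} is therefore $o(N\sqrt p)$.

Every summand on the left of \eqref{eq:code} is nonnegative. So for fixed $\delta>0$, the expected number of correct pairs in $\hat P$ with $\iota_u\le\log n-\delta\sqrt p$ is $o(N)$. By \eqref{eq:clt}, the pairs with $\iota_u>\log n-\delta\sqrt p$ make up an expected fraction $\Phi(z_k+\delta)+o(1)$ of all sibling pairs. Letting $\delta\to0$ completes the proof. \qed

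\section{Proof of Proposition \ref{prop:dot} and verification of the examples}\label{app:rest}

\begin{proof}[Proof of proposition~\ref{prop:dot}]
Fix $k$ and a vertex $v$ of level $k$. For observations below $v$, put $s_i=\langle\bY_i-\bX(v),\bX(v)\rangle/\|\bX(v)\|$. These have the law of a one-dimensional Gaussian branching random walk after $k$ generations, and
\[
\frac{\langle\bY_i,\bY_j\rangle-\|\bX(v)\|^2}{\|\bX(v)\|}=s_i+s_j+O_{\prob}\big(\sqrt{p/H}\big).
\]
Suppose two sibling pairs $\{i,j\}$ and $\{i',j'\}$ both become clusters, in that order. All four observations are singletons when the first is formed, so $\langle\bY_i,\bY_j\rangle$ is the largest of their six dot products. Outside an event of vanishing probability, this forces $\min\{s_i,s_j\}>\max\{s_{i'},s_{j'}\}$. Thus the recovered sibling pairs below $v$ span disjoint intervals.

The expected range of the $s_i$ is at most $Ck$, and each sibling pair spans an interval shorter than $\delta$ with probability at most $\delta$. The expected fraction recovered is therefore at most $\delta+Ck2^{-k}/\delta+o(1)$. Let $H\to\infty$, then $k\to\infty$, then $\delta\to0$.
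\end{proof}

\paragraph{Independent sampling.}
Draw $n=2^{H-1}$ observations from the leaves of a complete binary tree of depth $H-1$, each with noise of unit variance. Attach every observation as a new leaf, and delete the vertices with no observation below them. Given the counts, the order of the new leaves is uniform. The size of a clade of level $k\ge1$ is binomial with mean $2^{k-1}$. By Chernoff's bound, with probability tending to one all the remaining clades satisfy $\max\{1,2^{k-2}-CH\}\le|v|\le2^k+CH$. This gives \textbf{A\ref{a:growth}} and \textbf{A\ref{a:top}}.

\paragraph{Galton--Watson trees.}
Let the offspring distribution be supported on $\{2,\dots,D\}$, with mean $\nu$. For $v$ of level $k$, the variable $|v|/\nu^k$ has mean one and an exponential moment bounded uniformly in $k$. By a union bound, all vertices satisfy $|v|\le C(H-k+1)\nu^k$ with probability close to one when $C$ is large. Also $n/\nu^H$ converges to a positive limit. This gives \textbf{A\ref{a:top}} and the upper bound in \textbf{A\ref{a:growth}}.

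For the lower bound, put $d=\lceil2\log_2H\rceil$. If $k<d$, use $|v|\ge1$. Otherwise $v$ has at least $H^2$ descendants of level $k-d$. By the Paley--Zygmund inequality, each independently has at least $\nu^{k-d}/2$ leaves with probability at least $c$. Hence $|v|\ge\nu^{k-d}/2$ except with probability $e^{-cH^2}$, and a union bound completes the verification.

\end{document}
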